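# Accelerated Variance Reduction with Growing Epochs: O(log log(1/ε)) Full Gradients Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduced methods (e.g., Katyusha) recompute the full gradient every $O(n)$ steps, or else keep a table indexed by the $n$ components. Methods with growing epochs (e.g., SVRG++) avoid both, but are not accelerated. Shang et al. proposed to combine growing epochs with momentum, but their analysis does not yield an accelerated complexity. We show that the combination is possible. For smooth convex finite sums with $\kappa=LR^2/\varepsilon\ge n$, our method uses $O(\log\log\kappa)$ full gradients and stores $O(\log\log\kappa)$ vectors. It draws $\sqrt{n\kappa}\,(\log\kappa)^{O(\log\log\kappa)}$ independent samples and never sees their indices. The sample count is optimal up to the last factor. If the components share a minimizer, no full gradient is needed. Up to a factor of the same form, we also close the known gap for finite sums without indices, and determine the minimax rate of every nondecreasing epoch schedule with bounded growth ratio, after a short initial phase.

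## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^d}\ \phi(x)=f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}$$
Each $f_i$ is convex and $L$-smooth, and $g$ is closed, proper and convex with a known proximal operator. We are given a point $x^0$ within distance $R>0$ of a minimizer $x_\star$. Two cases are of interest:

- Case 1: $\phi$ is $\mu$-strongly convex (e.g., ridge regression), and $\kappa\asymp L/\mu$.
- Case 2: $\phi$ is only convex (e.g., Lasso), and $\kappa\asymp LR^2/\varepsilon$.

SVRG [9] works in epochs, each consisting of one full gradient followed by stochastic steps. Letting the epochs grow geometrically [13, 2] keeps the number of full gradients logarithmic, but takes about $\kappa$ stochastic steps. Accelerated methods [11, 1, 17] need only about $n+\sqrt{n\kappa}$ steps, which is optimal [18]. However, they use about $\sqrt{\kappa/n}$ full gradients. The alternative is to store information about every component [10]. A trade-off between momentum and snapshot frequency is studied in [12].

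Shang, Liu, Cheng and Zhuo [16] proposed FSVRG, which adds momentum to geometrically growing epochs, and stated an accelerated complexity for it. Their Theorem 2 bounds the error after $S$ epochs by $O(1/S^2)$. These epochs contain exponentially many steps in $S$, so the stated complexity does not follow. The question behind their proposal remains: *can a method accelerate while its exact snapshot stays fixed for far more than $n$ steps?*

A positive answer is known for least squares [8], through an analysis specific to quadratics. For general convex losses drawn from an infinite population, samples alone give no acceleration, even when all losses share a minimizer [19]. For finite sums with hidden indices, Arjevani et al. [5] obtained about $n^2+n\sqrt\kappa$ samples, against a lower bound of about $n^2+\sqrt{n\kappa}$ at high accuracy [3, 5].

**Contributions:** Write $\Gamma(t)=\exp\big(O((\ln\ln 16t)^2)\big)$, which is $t^{o(1)}$.

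- We solve Case 2 with $O(\log\log\kappa)$ full gradients and almost optimally many samples (Theorem 1). Restarts give Case 1 (Theorem 2).
- We replace the full gradients by mini-batches, at a cost that depends only on the variance at the optimum (Theorem 3). We also close the gap of [5] up to $\Gamma$ and logarithms (Corollary 1).
- We give upper and lower bounds for every epoch schedule (Theorem 4). They show that an epoch of length $m$ contributes about $\sqrt m+m/\sqrt n$ to $\sqrt{LR^2/\varepsilon}$.

The table compares Case 2 for $\kappa\ge n$. Logarithmic factors are omitted in the sample column.

| Method | Full gradients | Samples | Stored vectors | Uses indices |
|---|---|---|---|---|
| SVRG++ [2] | $\log\kappa$ | $\kappa$ | $O(1)$ | no |
| VRADA [17] | $\log\log n+\sqrt{\kappa/n}$ | $\sqrt{n\kappa}$ | $O(1)$ | no |
| RPDG [10] | 1 | $\sqrt{n\kappa}$ | $n$ | yes |
| Arjevani et al. [5] | 0 | $n^2+n\sqrt\kappa$ | $n$ | no |
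| Theorem 1 | $\log\log\kappa$ | $\Gamma\sqrt{n\kappa}$ | $\log\log\kappa$ | no |
| Corollary 1 | 0 | $n^2+\Gamma\sqrt{n\kappa}$ | $n+\log\log\kappa$ | no |

## 2 Preliminaries

The norm is Euclidean, and $A$ denotes an absolute constant that may change between occurrences. An algorithm accesses $f$ as SVRG and FSVRG do.

- A *full call* at $x$ returns $\nabla f(x)$.
- A *sample call* at $(x,x')$ returns $\nabla f_i(x)$ and $\nabla f_i(x')$ for a fresh uniform index $i$, which is not revealed.

Hiding the index matters. With visible indices, $O(n\log n)$ samples and an $n$-bit table would simulate a full call.

A *node* is a pair $a=(x_a,q_a)$ with $q_a\in\partial g(x_a)$. Its subgradient $s_a=\nabla f(x_a)+q_a$ is in general unknown to the algorithm. Its Bregman divergence is
$$D_a(x)=\phi(x)-\phi(x_a)-\langle s_a,x-x_a\rangle\ge0.$$
For a node $a$, a vector $v$ and a scale $\lambda>0$, define the subproblem
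$$\Psi_{a,v,\lambda}(x)=D_a(x)+\langle v,x-x_a\rangle+\frac{\|x-x_a\|^2}{2\lambda}.$$
The *residual* of a node $b$ in this subproblem is
$$\operatorname{res}(b)=s_b-s_a+v+(x_b-x_a)/\lambda .$$
Expanding the definitions gives
$$\Psi_{a,v,\lambda}=\Psi_{b,\operatorname{res}(b),\lambda}+\text{constant}. \tag{2}$$

We use the Bernstein inequality for vectors [15]. The mean of $B$ independent centered vectors with $\|Z\|\le M$ and $\mathbb E\|Z\|^2\le V$ has norm exceeding $t$ with probability at most $2\exp(-Bt^2/(2V+2Mt/3))$.

## 3 Nested Snapshots with Momentum Acceleration

### 3.1 Momentum Acceleration

A batch of size well above $n\log n$ gives every component a weight close to 1. The resulting gradient error is too large in Euclidean norm for a long run of Nesterov's method. It is, however, small relative to the Bregman divergences of $\phi$.

We therefore accelerate in levels. Each level runs a short sequence of accelerated proximal steps, and the level below solves each step. Every level corrects its gradient estimate from its own snapshot. Snapshots are taken at approximate solutions of subproblems and never at extrapolated points, which keeps their divergences comparable (Lemma 3).

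Accelerated proximal steps are due to Güler [6] and underlie Catalyst [11]. Nested snapshots were used for nonconvex problems in [20], and empirical losses were compared through Bregman divergences in [7]. A doubly logarithmic epoch count appears in [17] for $\kappa\le n$.

**Algorithm 1: $\mathrm{Solve}_j(a,v)$**

1. If $j=0$, set $x=\operatorname{prox}_{\lambda_0g}(x_a-\lambda_0(v-q_a))$ and return $\big(x,\ q_a-v-(x-x_a)/\lambda_0\big)$.
2. Otherwise set $b_0=a$ and $y_0=x_a$, and write $b_k=(x_k,q_k)$.
3. For $k=0,\dots,K_j-1$:
   - let $G_k$ be the mean of $\nabla f_i(x_k)-\nabla f_i(x_a)$ over $B_j$ fresh samples;
   - $v_k=v+G_k+q_k-q_a+(x_k-x_a)/\lambda_j+(x_k-y_k)/h_j$;
   - $b_{k+1}=\mathrm{Solve}_{j-1}(b_k,v_k)$;
   - $y_{k+1}=x_{k+1}+\theta_j(x_{k+1}-x_k)$.
4. Return $b_{K_j}$.

**Algorithm 2: growing epochs**

1. Set $x=\operatorname{prox}_{\lambda_0g}(x^0-\lambda_0\nabla f(x^0))$ and $a_0=\big(x,\ (x^0-x)/\lambda_0-\nabla f(x^0)\big)$.
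2. For $j=1,\dots,J$, compute $s_{a_{j-1}}$ by a full call and set
$$a_j=\mathrm{Solve}_j\big(a_{j-1},\ s_{a_{j-1}}+(x_{a_{j-1}}-x^0)/\lambda_j\big).$$
3. Output $x_{a_J}$.

### 3.2 Momentum Weights and Batch Sizes

Fix $\kappa\ge16$ and $\delta\in(0,1/2)$, and let $\nu=\min\{n,\kappa\}$. Put $u(t)=|\ln(t/\nu)|$ and $C(t)=2e^{u(t)/100}$.

Starting from $\kappa$, apply the map $t\mapsto t/C(t)^2$ until the value is at most $1/160$, and then once more. List the values as $\kappa_0<\kappa_1<\dots<\kappa_J=\kappa$. Set $\lambda_j=\kappa_j/L$, $u_j=u(\kappa_j)$ and $C_j=C(\kappa_j)$. For $j\ge1$, set
$$h_j=\frac{\lambda_j}{C_j^2-1},\quad \theta_j=\frac{C_j-1}{C_j+1},\quad \beta_j=\frac1{80C_j^4},\quad \tau_j=\frac{\beta_j}{9C_j^2},\quad \gamma_j=\frac{\tau_j}{288C_j^3},$$
$$K_j=1+\lceil4C_j\ln(1/\tau_j)\rceil,\qquad B_j=\big\lceil A_0\min\{n,\kappa_j\}\,\gamma_j^{-4}\ln(\kappa/\delta)\big\rceil,$$
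where $A_0$ is a large absolute constant. Let $\beta_0=2\kappa_0$ and $\eta_j=\sum_{i=1}^j\gamma_i^2$.

The numbers $\ln\kappa_j$ and $\ln\kappa_{j-1}$ differ by $\ln4+u_j/50$. Hence $u_j\le2(u_{j-1}+\ln4)$, so $C_j\le C_{j-1}^2$. The same spacing gives $\sum_je^{-cu_j}\le2/(1-4^{-c})$ for every $c>0$. Together with $\kappa_1\le1/160$, these facts give
$$\frac1{\lambda_{j-1}}=\frac1{\lambda_j}+\frac1{h_j},\qquad \beta_{j-1}\le\frac1{80C_j^2},\qquad \eta_J\le\frac1{16}. \tag{3}$$

### 3.3 Complexity Analysis

**Proposition 1.** *Algorithm 2 makes $J+1=O(\log\log\kappa)$ full calls and at most $\Gamma(\kappa/\nu)\sqrt{\nu\kappa}\,\ln(\kappa/\delta)$ sample calls, in $\kappa^{O(1)}$ batches. It stores $O(J)$ vectors. Per sample, it uses $O(d)$ arithmetic operations and $O(1)$ proximal steps.*

*Proof.* Going down the levels, $u_j$ shrinks geometrically while $\kappa_j\ge\nu$ and grows geometrically afterwards. So there are $O(\log\log(16\kappa/\nu))$ levels with $\kappa_i\ge\nu$. For any $w$, there are $O(\log(2+w))$ levels with $\kappa_i<\nu$ and $u_i\le w$. This gives $J=O(\log\log\kappa)$ and $\kappa/\kappa_0=\kappa^{O(1)}$. Since $K_j\le C_j^A$, the number of batches is $\kappa^{O(1)}$.

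The sample count of $\mathrm{Solve}_j$ satisfies $N_j=K_j(B_j+N_{j-1})$ with $N_0=0$. The total is therefore at most
$$2N_J=2\sum_jB_j\prod_{i\ge j}K_i .$$
We have $K_i\le AC_i(1+u_i)$ and $\gamma_j^{-4}=AC_j^{36}$. The ceiling in $B_j$ costs at most a factor 2, because $\kappa_j\ge1/(160C_j^4)$. Moreover,
$$\min\{n,\kappa_j\}\prod_{i\ge j}C_i=\min\{\nu,\kappa_j\}\,C_j\sqrt{\kappa/\kappa_j}=C_j\sqrt{\nu\kappa}\,e^{-u_j/2}.$$
It follows that
$$N_J\le A\sqrt{\nu\kappa}\,\ln(\kappa/\delta)\sum_je^{-0.13u_j}\prod_{i\ge j}A(1+u_i).$$
In the product, the levels with $\kappa_i\ge\nu$ contribute at most $\Gamma(\kappa/\nu)$. The others contribute at most $\exp(A\ln^2(2+u_j))\le Ae^{0.03u_j}$. The remaining sum is $O(1)$. Each active level stores $O(1)$ vectors, and each call at level 0 follows its own batch. ∎

## 4 Convergence Analysis

The key lemma uses the following two notions.

**Definition 1 (Small vectors).** We write $v\in\mathcal S_a(\eta,r,\lambda)$ if
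$$|\langle v,x-x_a\rangle|\le\eta D_a(x)+r\|x-x_a\|+\lambda r^2\qquad\text{for all }x\in\operatorname{dom}g .$$

These sets are symmetric and increase with each parameter. They contain every vector of norm at most $r$. At a fixed node, for $C\ge1$,
$$\mathcal S(\eta,r,\lambda)+\mathcal S(\eta',r',\lambda)\subseteq\mathcal S(\eta+\eta',r+r',\lambda),\qquad \mathcal S(\eta,r,\lambda)\subseteq\mathcal S(\eta,Cr,\lambda/C^2). \tag{4}$$

**Definition 2 (Linked nodes).** Nodes $a$ and $b$ are *$r$-linked at scale $\lambda$* if $\|x_a-x_b\|\le\lambda r$ and
$$s_b-s_a\in\mathcal S_a(\tfrac12,r,\lambda)+\mathcal S_b(\tfrac12,r,\lambda).$$
This relation is reflexive and symmetric.

Let $\delta'$ be $\delta$ divided by the total number of batches.

**Lemma 1.** *Let $r>0$ and $v\in\mathcal S_a(\frac14,r,\lambda_j)$. Then $\mathrm{Solve}_j(a,v)$ returns a node $b$ with*
$$\operatorname{res}(b)\in\mathcal S_b(\eta_j,\beta_jr,\lambda_j),$$
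*except with probability at most $\delta'$ times the number of batches it draws.*

The proof is in the Appendix. It relies on the next four lemmas.

**Lemma 2 (Small residuals).** *If $e\in\mathcal S_b(1,r,\lambda)$ and $p$ minimizes $\Psi=\Psi_{b,e,\lambda}$, then $\|x_b-p\|\le2\lambda r$ and $\Psi(x_b)-\Psi(p)\le\frac32\lambda r^2$.*

*Proof.* Let $\Delta=\|x_b-p\|$. Strong convexity and Definition 1 give
$$\frac{\Delta^2}{2\lambda}\le\Psi(x_b)-\Psi(p)\le r\Delta+\lambda r^2-\frac{\Delta^2}{2\lambda}.$$
Both claims follow. ∎

**Lemma 3 (Comparable divergences).** *Put $W_a(x)=D_a(x)+r\|x-x_a\|+\lambda r^2$. If $a$ and $b$ are $r$-linked at scale $\lambda$, then $D_a(x_b)\le8\lambda r^2$ and $W_a\le36W_b$.*

*Proof.* Write $s_b-s_a=v+v'$ as in Definition 2. Then
$$D_a(x_b)+D_b(x_a)=\langle v+v',x_b-x_a\rangle\le\tfrac12D_a(x_b)+\tfrac12D_b(x_a)+4\lambda r^2,$$
which proves the first claim. Next,
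$$D_a(x)=D_b(x)+D_a(x_b)+\langle v+v',x-x_b\rangle .$$
Applying Definition 1 at both $x$ and $x_b$ gives $\langle v,x-x_b\rangle\le\frac12D_a(x)+r\|x-x_b\|+8\lambda r^2$. Also $\langle v',x-x_b\rangle\le\frac12D_b(x)+r\|x-x_b\|+\lambda r^2$. Therefore
$$D_a(x)\le3D_b(x)+4r\|x-x_b\|+34\lambda r^2 .$$
Finally, add $r\|x-x_a\|+\lambda r^2\le r\|x-x_b\|+2\lambda r^2$. ∎

**Lemma 4 (Batch error).** *Let $a,b$ be $r$-linked at scale $\lambda$, let $0<\gamma\le1$, and put $\bar n=\min\{n,\lambda L\}$. Let $\xi$ be the error of the mean of $\nabla f_i(x_b)-\nabla f_i(x_a)$ over $B\ge A\bar n\gamma^{-4}\ln((2+\bar n)/\delta')$ fresh samples. With probability at least $1-\delta'$,*
$$\xi\in\mathcal S_c(\gamma^2,\gamma r,\lambda)\quad\text{for every node }c\text{ that is }r\text{-linked with }a .$$

*Proof.* Suppose first that $\lambda L\le n$. Each difference has norm at most $L\lambda r$. By smoothness and convexity of the $f_i$, its second moment is at most $2LD_a(x_b)\le16L\lambda r^2$. The Bernstein inequality gives $\|\xi\|\le\gamma r$.

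Now suppose that $n<\lambda L$. Let $w_i$ be $n/B$ times the number of occurrences of $i$. By the Chernoff bound, $|w_i-1|\le t:=\gamma^2/2664$ for all $i$ with probability at least $1-\delta'$.

Let $D^i_a$ be the Bregman divergence of $f_i$ from $x_a$. Then
$$\langle\nabla f_i(x_b)-\nabla f_i(x_a),\,x-x_c\rangle=D^i_a(x)-D^i_b(x)-D^i_a(x_c)+D^i_b(x_c).$$
All four divergences are nonnegative, and their averages over $i$ are at most those of $\phi$. Hence
$$|\langle\xi,x-x_c\rangle|\le t\,[D_a(x)+D_b(x)+D_a(x_c)+D_b(x_c)].$$
Lemma 3 gives $D_a\le36W_c$ and $D_b\le36^2W_c$. Since $W_c(x_c)\le W_c(x)$, the right side is at most $2664\,t\,W_c(x)=\gamma^2W_c(x)$. ∎

**Lemma 5 (Inexact momentum).** *Let $\Psi$ be closed and $(1/\lambda)$-strongly convex, with minimizer $p$. For $C\ge2$, let $h=\lambda/(C^2-1)$ and $M(y)=\min_x\Psi(x)+\|x-y\|^2/(2h)$. Suppose that $y_0=x_0$ and*
$$x_{k+1}=\operatorname{prox}_{h\Psi}(y_k)+d_k,\qquad y_{k+1}=x_{k+1}+\tfrac{C-1}{C+1}(x_{k+1}-x_k).$$
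*Put $z_k=y_k+C(y_k-x_k)$ and $U_k^2=2(\lambda+h)(M(x_k)-M(p))+\|z_k-p\|^2$. Then $x_k$ and $y_k$ lie within distance $U_k$ of $p$, and*
$$U_{k+1}\le\big(1-\tfrac1{2C}\big)U_k+\sqrt2\,C\|d_k\|.$$

*Proof.* The envelope $M$ is $(1/h)$-smooth and $1/(\lambda+h)$-strongly convex, with minimizer $p$. Also $\lambda+h=C^2h$ and $\operatorname{prox}_{h\Psi}(y)=y-h\nabla M(y)$. The distance bounds follow, since $y_k$ lies between $x_k$ and $z_k$.

For $d_k=0$ we follow Nesterov [14]. Put $G=\nabla M(y_k)$ and $\bar z=(1-1/C)z_k+y_k/C$. Then $z_{k+1}=\bar z-ChG$. Smoothness and strong convexity give
$$M(x_{k+1})-M(p)\le\big(1-\tfrac1C\big)(M(x_k)-M(p))+\frac{\langle G,\bar z-p\rangle}C-\frac{\|y_k-p\|^2}{2C(\lambda+h)}-\frac h2\|G\|^2 .$$
Multiply by $2(\lambda+h)$ and add $\|z_{k+1}-p\|^2$. The terms in $G$ cancel, and convexity of the squared norm gives $U_{k+1}^2\le(1-1/C)U_k^2$.

An error $d_k$ moves $z_{k+1}$ by $Cd_k$. The function $\sqrt{2(\lambda+h)(M-M(p))}$ is $C$-Lipschitz, because $\|\nabla M\|^2\le2(M-M(p))/h$. So $U_{k+1}$ changes by at most $\sqrt2\,C\|d_k\|$. ∎

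### 4.1 Convergence Properties for Case 2

**Theorem 1 (Non-Strongly Convex).** *With probability at least $1-\delta$, the output $x$ of Algorithm 2 satisfies*
$$\phi(x)-\phi(x_\star)\le2LR^2/\kappa .$$
*In particular, for $\kappa=2LR^2/\varepsilon\ge\max\{n,16\}$, accuracy $\varepsilon$ takes $O(\log\log\kappa)$ full calls and at most $\Gamma(\kappa/n)\sqrt{n\kappa}\,\ln(\kappa/\delta)$ sample calls.*

*Proof.* Up to a constant, the subproblem of epoch $j$ is $\phi+\|\cdot-x^0\|^2/(2\lambda_j)$. Its minimizer is within distance $R$ of $x^0$. We prove by induction that
$$E_j:=s_{a_j}+(x_{a_j}-x^0)/\lambda_j\in\mathcal S_{a_j}(\tfrac18,R/\lambda_j,\lambda_j). \tag{5}$$

The initial proximal gradient step is nonexpansive and fixes $x_\star$. Hence $\|E_0\|=\|\nabla f(x_{a_0})-\nabla f(x^0)\|\le2LR\le R/\lambda_0$.

If (5) holds for $j-1$, Lemma 2 gives $\|x_{a_{j-1}}-x^0\|\le3R$. The input vector of epoch $j$ thus lies in $\mathcal S_{a_{j-1}}(\frac18,r,\lambda_j)$, where $r=4R/\lambda_{j-1}$. Since $\beta_jr\le R/(20\lambda_j)$, Lemma 1 gives (5) for $j$.

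Lemma 2 at level $J$ now bounds the error by $R^2/(2\lambda_J)+3R^2/(2\lambda_J)$. The counts are those of Proposition 1. ∎

### 4.2 Convergence Properties for Case 1

**Theorem 2 (Strongly Convex).** *Let $\phi$ be $\mu$-strongly convex and $\kappa=16\max\{1,L/\mu\}$. Run Algorithm 2 $T$ times, each time from the previous output. With probability at least $1-T\delta$, the result $x$ satisfies*
$$\|x-x_\star\|\le2^{-T}R,\qquad \phi(x)-\phi(x_\star)\le4^{-T}\mu R^2/2 .$$

*Proof.* One run gives error at most $\mu R^2/8$, and hence distance at most $R/2$. The algorithm does not use $R$, so the argument can be repeated. ∎

### 4.3 Convergence Properties without Full Gradients

**Theorem 3.** *Let $g=0$, $\sigma^2\ge\frac1n\sum_i\|\nabla f_i(x_\star)\|^2$ and $\kappa=2LR^2/\varepsilon\ge16$. Accuracy $\varepsilon$ is reached with probability at least $1-2\delta$, without any full call, using at most*
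$$\Gamma(\kappa/\nu)\sqrt{\nu\kappa}\,\ln(\kappa/\delta)+O\big(\sigma^2R^2/(\delta\varepsilon^2)\big)$$
*sample calls.*

*Proof.* Start from $a_0=(x^0,0)$, which satisfies (5). In epoch $j$, replace the full gradient by a batch mean of size $B_j+\lceil32\cdot2^{J-j}\sigma^2\lambda_j^2/(\delta R^2)\rceil$. These sizes give the stated count.

Write $a=a_{j-1}$, $\lambda=\lambda_j$ and $r=4R/\lambda_{j-1}$. The error of the mean is $\zeta=\xi+\zeta_0$. Here $\xi$ is the error for the differences $\nabla f_i(x_a)-\nabla f_i(x_\star)$, and $\zeta_0$ is the batch mean of $\nabla f_i(x_\star)$. By Chebyshev's inequality, $\|\zeta_0\|\le R/(4\lambda)$ in all epochs with probability at least $1-\delta$.

By (5), $a$ is $10r$-linked with the node $\star=(x_\star,0)$. Lemma 4 therefore gives
$$\zeta\in\mathcal S_c(\gamma_j^2,R/(2\lambda),\lambda)\quad\text{for every }c\text{ that is }10r\text{-linked with }\star. \tag{6}$$
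So the perturbed input lies in $\mathcal S_a(\frac14,2r,\lambda)$. By Lemmas 1 and 2, the output $b$ satisfies $E_j+\zeta\in\mathcal S_b(\eta_j,R/(10\lambda),\lambda)$ and $\|x_b-x_a\|\le5\lambda r$.

Thus $x_b$ is within distance $6\lambda r$ of both $x^0$ and $x_\star$. The decomposition
$$s_b=[E_j+\zeta-(x_b-x^0)/\lambda]-\zeta,$$
with (6) at $c=\star$, shows that $b$ is $10r$-linked with $\star$. Now (6) at $c=b$ gives (5), and we conclude as in Theorem 1. ∎

**Corollary 1 (No indices).** *For every $g$, Case 2 can be solved with high probability using $\widetilde O(n^2)+\Gamma(\kappa)\sqrt{n\kappa}$ sample calls and no full call. Case 1 costs the same for each halving of the error.*

*Proof.* Simulate each full call as in [5]. After $O(n^2\log(nJ/\delta))$ samples at one point, Hoeffding's inequality places the frequency of every distinct gradient within less than $1/(2n)$ of its probability. Rounding to multiples of $1/n$ recovers the exact mean. Then apply Theorems 1 and 2. ∎

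## 5 General Epoch Schedules

An algorithm *follows the schedule* $(m_1,\dots,m_S)$, with all $m_s\ge1$, if its $s$-th epoch consists of one full call and then at most $m_s$ sample calls. Define
$$\omega(m)=\sqrt m+\frac m{\sqrt n},\qquad H=\sum_{s=1}^S\omega(m_s).$$
Let $H_k$ be the same sum without its $k$ largest terms.

**Theorem 4.** *Fix $n$ and a schedule, and let $k=\lceil A\ln\ln16H\rceil$.*

*(a) If $S>k$, some algorithm following the schedule has error at most $\Gamma(H)LR^2/H_k^2$ with probability at least $2/3$.*

*(b) For every randomized algorithm following the schedule, there is an instance with $g=0$, in sufficiently high dimension, on which its error is at least $LR^2/(AH^2\ln^2(2S))$ with probability at least $2/3$.*

*Proof of (a).* Sort the epoch lengths and compare with the harmonic sum. This gives $t>k$ and $m$ such that $t$ epochs have length at least $m$ and $t\,\omega(m)\ge H_k/(1+\ln S)$. We use only these epochs. It suffices to reach error $\Gamma(H)LR^2/(t\,\omega(m))^2$.

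Take $\delta=1/(3H)$. For $16\le\kappa\le H^2$, Algorithm 2 uses at most $k$ epochs and at most $Q\min\{\kappa,\sqrt{n\kappa}\}$ samples, with $Q=\Gamma(H)\ge1$. Choose $\kappa=\omega(m)^2/(4Q^2)$, so that this count is at most $m$.

If this $\kappa$ is below 16, the accelerated proximal gradient method with $t$ full calls suffices. If $t=O(\ln^316H)$, Theorem 1 suffices.

In the remaining case, take $C=t/(A\ln^316H)\ge2$, $\lambda'=\kappa/(16L)$ and $\lambda=C^2\lambda'$. Apply Lemma 5 to $\Psi=\phi+\|\cdot-x^0\|^2/(2\lambda)$, starting from $x^0$. Then $U_0\le2CR$.

Each proximal subproblem is $(1/\lambda')$-strongly convex, and its solution is within distance $U_i$ of $y_i$. By Theorem 2, $O(\log C)$ runs from $y_i$ give $\|d_i\|\le U_i/(8C^2)$. Hence $U_{i+1}\le(1-\frac1{4C})U_i$.

After $O(C\log C)$ steps we have $U_i\le R/C$. The next iterate satisfies
$$\Psi(x_{i+1})\le M(y_i)+\frac{U_i^2}{8\lambda'}\le\min\Psi+\frac{R^2}\lambda .$$
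Its error for $\phi$ is at most $3R^2/(2\lambda)$, as required. The number of epochs used is $O(Ck\log^2C)\le t$. ∎

*Proof of (b).* We use a randomly rotated chain with flat zones [18], in which progress occurs at random times [4].

*The chain.* For epoch $s$, put $p=\lceil n/m_s\rceil/n$. Create a segment of $\lceil6m_sp+\log_2(6S)\rceil+2$ terms, and assign each of them to $pn$ components. Concatenate the segments into terms $l=1,\dots,T$, with probabilities $p_l$. Put $w_l=p_l^{-1/2}$, $w_{T+1}=0$ and $c_l^2=w_l+w_{l+1}$. Since $1/m_s\le p\le1/m_s+1/n$,
$$P:=\sum_lw_l=O(H\ln2S).$$

Draw orthonormal vectors $o_1,\dots,o_T$ uniformly at random. Let $t_0=1$, $t_l(x)=\langle o_l,x\rangle/c_l$ and $\alpha=1/(2T+2)$. Term $l$ is the function $w_l(t_{l-1}-t_l-\alpha)_+^2$, and $\psi_i$ is the sum of the terms assigned to component $i$.

Each term is 4-smooth, and terms of equal parity act on orthogonal directions. So $\psi_i$ is convex and 8-smooth. It vanishes at $x_\star=\sum_lc_lo_l$. Take $x^0=0$ and $R^2=\|x_\star\|^2\in[P,2P]$.

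*Distant queries.* Define
$$f_i=\max_{0\le\theta\le1}\Big\{(1-\theta)\psi_i+16\theta(\|x\|^2-R^2)-\theta^2R^2/2\Big\}.$$
This function is convex, is at least $\psi_i$, and equals $\psi_i$ for $\|x\|\le R$. Since $\psi_i\le8\|x\|^2+8R^2$, the maximizer is $\theta=1$ for $\|x\|\ge2R$, so such queries reveal nothing. On $\|x\|\le2R$, the maximizer is $O(1/R)$-Lipschitz and both gradients are $O(R)$. Thus $f_i$ is $O(1)$-smooth.

*Progress.* Let a counter $\iota$ start at 0. Increase it at each full call, and at each sample whose component contains term $\iota+1$.

Suppose that the counter has not entered segment $s$ before epoch $s$. Its advance within that segment during the epoch is dominated by $1+\mathrm{Bin}(m_s,p)$. By the Chernoff bound, it completes the segment with probability at most $1/(6S)$. Hence $\iota<T$ at the end with probability at least $5/6$.

Run the algorithm against a modified oracle that deletes all terms after $\iota+1$. Given the indices and the algorithm's random bits, each query depends only on $o_1,\dots,o_\iota$. For large $d$, concentration on the sphere gives the following with probability at least $5/6$: every query or output of norm at most $2R$ has $|t_l|<\alpha/2$ for all $l>\iota$. The deleted terms then vanish near each such query, so the two oracles agree.

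*The error.* On both events, an output of norm at most $2R$ has $\sum_l(t_{l-1}-t_l-\alpha)_+\ge\frac12$. By the Cauchy–Schwarz inequality, its error is at least
$$\frac1{4\sum_l(p_lw_l)^{-1}}=\frac1{4P}\ge\frac{R^2}{8P^2}.$$
An output of larger norm has error at least $47R^2$. Fix a choice of the $o_l$ by averaging, and rescale to the given $L$ and $R$. ∎

**Corollary 2.** *Suppose that $m_s\le m_{s+1}\le\rho m_s$ for a constant $\rho$, and that $S>k$. Then the minimax error is $LR^2/H^2$ up to a factor $\Gamma(H)$. For the geometric schedule of FSVRG with $N$ samples in total, it is*
$$LR^2/(N+N^2/n)$$
*up to a factor $\Gamma(N)$.*

*Proof.* Each of the $k$ largest terms is at most $\rho^k\omega(m_{S-k})$. Hence $H\le(1+k\rho^k)H_k$, and $1+k\rho^k$ is polylogarithmic in $H$. For geometric growth, $H=\Theta(\omega(N))$. ∎

## 6 Discussion and Conclusion

Corollary 2 answers the question raised by FSVRG. With geometric epochs, no method improves the exponent of the $1/N$ rate while $N\le n$. Beyond that point, the accelerated rate $n/N^2$ is attainable up to $\Gamma$. Algorithm 2 attains it, and we make no such claim for the FSVRG update itself.

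The results concern oracle complexity. Our constants are very large, and we report no experiments. We do not know whether the factor $\Gamma$ can be removed, whether $\log\log\kappa$ full gradients are necessary, or whether one gradient evaluation per sample would suffice.

## APPENDIX: Proof of Lemma 1

We use induction on $j$.

**Level 0.** Let $\Delta=\|x_b-x_a\|$, and let $D^g_a$ be the divergence of $g$ at $(x_a,q_a)$. The point $x_b$ minimizes the strongly convex function $D_a^g(x)+\langle v,x-x_a\rangle+\|x-x_a\|^2/(2\lambda_0)$, which vanishes at $x_a$. Hence
$$D_a^g(x_b)+\langle v,x_b-x_a\rangle+\Delta^2/\lambda_0\le0 .$$
Since $D_a(x_b)\le D^g_a(x_b)+L\Delta^2/2$, the hypothesis on $v$ gives $\Delta^2/\lambda_0\le L\Delta^2/8+r\Delta+\lambda_0r^2$. Thus $\Delta\le2\lambda_0r$. The residual equals $\nabla f(x_b)-\nabla f(x_a)$, so its norm is at most $2\kappa_0r=\beta_0r$.

**Level $j\ge1$.** Drop the index $j$, and write $\eta'=\eta_{j-1}$ and $\lambda'=\lambda_{j-1}$. Measure lengths in units of $\lambda r$ and subgradients in units of $r$. Then $\lambda=r=1$, $\lambda'=C^{-2}$ and $1/h=C^2-1$.

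Let $p$ minimize $\Psi=\Psi_{a,v,1}$, and define $U_k$ and $d_k$ as in Lemma 5. Let $\xi_k$ be the error of $G_k$, so that $\xi_0=0$. Put $y_{-1}=x_a$ and
$$e_k=\operatorname{res}(b_k)+(x_k-y_{k-1})/h .$$
The definitions and (3) give three identities:

- $v_k=e_k+\xi_k+(y_{k-1}-y_k)/h$;
- the residual of $b_{k+1}$ in the recursive call is $e_{k+1}+\xi_k$;
- $\Psi_{b_{k+1},e_{k+1},\lambda'}=\Psi+\|\cdot-y_k\|^2/(2h)+\text{constant}$.

Let $t_k=\max\{(1-\frac1{4C})^k,\tau\}$. We prove the following by induction on $k$.

1. $U_k\le4t_k$.
2. The node $b_k$ is $36C^2$-linked with $a$ at scale 1.
3. If $k\ge1$, then $e_k\in\mathcal S_{b_k}(\eta'+\gamma^2,t_{k-1}/4,\lambda')$.

For $k=0$, Lemma 2 gives $\|x_a-p\|\le2$ and $M(x_a)-M(p)\le\Psi(x_a)-\Psi(p)\le\frac32$. Hence $U_0^2\le8$, and the claims hold. Now assume them up to $k$.

*The batch.* By claim 2, Lemma 4 applies. Except with probability $\delta'$, every node $c$ that is $36C^2$-linked with $a$ satisfies
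$$\xi_k\in\mathcal S_c\big(\gamma^2,\tau/(8C),1\big)\subseteq\mathcal S_c(\gamma^2,\tau/8,\lambda'). \tag{7}$$

*The recursive call.* For $k=0$, we have $v_0=v\in\mathcal S_a(\frac14,C,\lambda')$ by (4). For $k\ge1$, claim 1 gives $\|y_{k-1}-y_k\|\le4t_{k-1}+4t_k\le9t_k$. With claim 3 and (7), in both cases
$$v_k\in\mathcal S_{b_k}(\tfrac14,10C^2t_k,\lambda').$$
The lemma at level $j-1$ and (3) now give
$$e_{k+1}+\xi_k\in\mathcal S_{b_{k+1}}(\eta',t_k/8,\lambda'). \tag{8}$$

*Claim 2.* By (2), Lemma 2 applies to the recursive subproblem at both $b_k$ and $b_{k+1}$. Thus $\|x_{k+1}-x_k\|\le2\lambda'(10C^2+\frac18)\le21$. It follows that $\|x_{k+1}-x_a\|\le27$ and $\|x_{k+1}-y_k\|\le29$. Write
$$s_{b_{k+1}}-s_a=\Big[e_{k+1}+\xi_k-(x_{k+1}-x_a)-\frac{x_{k+1}-y_k}h\Big]-\big[v+\xi_k\big].$$
By (8), the first bracket lies in $\mathcal S_{b_{k+1}}(\frac12,28+29C^2,1)$. By (7) at $c=a$, the second lies in $\mathcal S_a(\frac12,2,1)$. Since $C\ge2$, claim 2 holds for $k+1$.

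*Claim 3.* We may now use (7) at $c=b_{k+1}$. This node depends on the batch, which is allowed because (7) holds for all linked nodes at once. Subtracting from (8) gives claim 3 for $k+1$.

*Claim 1.* Lemma 2 and the third identity give $\|d_k\|\le t_k/(2C^2)$. By Lemma 5,
$$U_{k+1}\le4t_k\Big(1-\frac1{2C}\Big)+\frac{t_k}{\sqrt2\,C}\le4t_k\Big(1-\frac1{4C}\Big)\le4t_{k+1}.$$

*The output.* The choice of $K$ gives $t_{K-1}=t_K=\tau$, so $\|x_K-y_{K-1}\|\le8\tau$. Therefore
$$\operatorname{res}(b_K)=e_K-(x_K-y_{K-1})/h\in\mathcal S_{b_K}(\eta'+\gamma^2,9C^2\tau,1)=\mathcal S_{b_K}(\eta_j,\beta_j,1).$$
Conditional on no earlier failure, each batch fails with probability at most $\delta'$. A union bound completes the proof. ∎
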